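\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,geometry}
\usepackage{amssymb,mathtools,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Scaf}{\textnormal{\textsc{SCAFFOLD}}}
\newcommand{\FedAvg}{\textnormal{\textsc{FedAvg}}}

\title{Optimal Client-Independent Bias and the Exact Number of Rounds for Linear Speed-Up in Strongly Convex Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

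\begin{document}
\maketitle

\begin{abstract}
Averaging over clients reduces variance, but local stochastic updates leave a bias that additional clients do not remove. Is this a defect of particular algorithms, or must every algorithm incur it? We answer this question for a strongly convex objective with bounded derivatives of orders $2$ to $p+1$, where $p\ge2$. Each of $N$ clients makes $H$ stochastic-gradient calls in each of $R$ rounds, with $R$ fixed. For bounded-variance noise, unrestricted dimension, and $N$ polynomial in $H$, the minimax mean-squared error is of order
\[
\frac1{NH}+H^{-1-(p-1)\max\{1,R-1\}},
\]
up to a factor $H^{o(1)}$ in the second term. This determines the exact number of rounds needed for linear speed-up with $N=H^\alpha$ clients: one if $\alpha\le p-1$, and $1+\lceil\alpha/(p-1)\rceil$ otherwise. In particular, the answer is never two. The algorithm sends at most two vectors per client and round, while the lower bound covers all randomized algorithms with unrestricted messages. We also show that the error with arbitrarily many clients is $\Theta(H^{-p^R})$. This floor already occurs for bounded additive noise in dimension of order $\log(NH)$. Both lower bounds apply to the displacement of the mean output.
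\end{abstract}

\section{Introduction}
\label{sec:introduction}

Federated learning lets many clients train one model with infrequent communication. Its statistical goal is \emph{linear speed-up}: $N$ clients should reach a mean-squared error $N$ times smaller than one client with the same local budget. Averaging achieves this reduction for the variance. It does not reduce a displacement that all clients share.

Such a displacement arises even for a common objective, because gradient noise interacts with changes in curvature along the local trajectories \citep{glasgow2022,mangold2025fedavg,mangold2025scaffold}. \citet{tang2026} recently computed it for \FedAvg{} and \Scaf{} \citep{karimireddy2020}. For step size $\gamma$ and a fixed number $H$ of local steps, they show that the stationary mean bias is
\[
\frac{\gamma}{N}B_{11}+\gamma^2B_{20}(H)+O\!\left(\frac{\gamma^2}{N}+\gamma^3\right),
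\]
with an explicit, algorithm-dependent coefficient $B_{20}(H)$. They ask whether other control updates can reduce this client-independent term.

An expansion for one algorithm cannot show how far its bias could be reduced by another. Extrapolation, subsampling corrections, and Newton-type steps each remove part of it. The limits of client averaging therefore depend on a minimax question: how small can the client-independent error be after $R$ rounds? Equivalently, how many rounds does linear speed-up require?

We study this question for strongly convex objectives with bounded derivatives of orders $2$ to $p+1$. The assumptions of \citet{tang2026} correspond to $p=4$. We fix the regularity constants and $R$, and let the local budget $H$ grow. With polynomially many clients, the optimal dimension-free mean-squared error is
\begin{equation}
\label{eq:intro}
\Theta\!\left(\frac1{NH}\right)+H^{-q(R)+o(1)},
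\qquad q(R):=1+(p-1)\max\{1,R-1\}.
\end{equation}
Thus one round supports $H^{p-1}$ clients. The second round does not improve this exponent, and each later round multiplies the number by $H^{p-1}$.

The paper makes three contributions.
\begin{itemize}
\item \textbf{Optimal bias removal.} We give an algorithm that attains Equation~\eqref{eq:intro} without logarithmic losses. It uses one gradient per sample and assumes nothing about the noise beyond unbiasedness and bounded variance.
\item \textbf{Exact round complexity.} We prove a lower bound with the same exponent for every randomized algorithm. It identifies the least number of rounds for linear speed-up as an integer.
\item \textbf{A floor for any number of clients.} As $N\to\infty$, the optimal dimension-free error is $\Theta(H^{-p^R})$. In logarithmic dimension, polynomially many clients already attain this exponent.
\end{itemize}

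\paragraph{Significance and scope.}
The results bound what any redesign of the controls, the local solver, or the aggregation rule can achieve. As usual in oracle complexity, the lower bounds let the dimension grow. The bound $H^{-p^R}$ uses bounded additive noise and logarithmic dimension. The stronger bound in Equation~\eqref{eq:intro} uses state-dependent noise of bounded variance and polynomial dimension. We do not optimize the dependence on the condition number or on $R$.

\section{Related work}
\label{sec:related}

\paragraph{Bias and round counts of specific algorithms.}
Stationary expansions and Richardson--Romberg corrections were developed for SGD by \citet{dieuleveut2020} and for \FedAvg{} by \citet{mangold2025fedavg}. Sharp or nearly sharp finite-time bounds are available for \FedAvg{} and \Scaf{} \citep{glasgow2022,patel2026,tovmasyan2026}. Their lower bounds concern those algorithms. For strongly convex objectives, the number of rounds known to suffice for linear speed-up of local methods fell from order $\sqrt{NT}$, with $T$ steps per client \citep{stich2019}, to $N$ \citep{spiridonoff2021} and, with acceleration, to $\widetilde O(N^{1/3})$ \citep{yuan2020}. Minibatch methods need $O(\log(NH))$ rounds at a fixed condition number.

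Table~\ref{tab:comparison} compares guarantees for a fixed number of rounds. When clients can reuse smooth sample losses, approximate Newton methods reduce the distance to the optimum by a factor of order $H^{-1/2}$ per iteration, up to logarithmic and dimension factors \citep{shamir2014,jordan2019}. That access model is stronger than ours, and Theorem~\ref{thm:main}(b) does not apply to it.

\begin{table}[htbp]
\centering\small
\caption{Client-independent term added to $1/(NH)$ in the mean-squared error, for fixed $R$ and fixed regularity constants. The cited results have their own smoothness and moment assumptions.}
\label{tab:comparison}
\begin{tabularx}{\linewidth}{@{}Xlll@{}}
\toprule
Method & Access & Rounds & Term\\
\midrule
Averaged SGD \citep{zhang2013} & gradients & $1$ & $O(H^{-3/2})$\\
Averaged empirical minimizers \citep{zhang2013} & sample losses & $1$ & $O(H^{-2})$\\
Subsampling correction \citep{zhang2013} & sample losses & $1$ & $O(H^{-3})$\\
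\textsc{FedAc}, Lipschitz Hessian \citep{yuan2020} & gradients & $R$ & $\widetilde O(H^{-2})$\\
\midrule
Theorem~\ref{thm:main}, upper bound & gradients & $R$ & $O(H^{-q(R)})$\\
Theorem~\ref{thm:main}, every algorithm & gradients & $R$ & $\ge H^{-q(R)-o(1)}$\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Lower bounds for arbitrary algorithms.}
The closest work is that of \citet{woodworth2021}, whose model we use. They determine the minimax rate for smooth convex objectives up to logarithms in $N$. Their strongly convex lower bound places no restriction on third derivatives. Their bound for Lipschitz Hessians concerns convex objectives and zero-respecting algorithms. Its Hessian-dependent term corresponds to curvature of order $H^{-1/4}$, which is eventually below any fixed strong convexity constant. It therefore does not address our regime. \citet{duchi2018} give dimension-dependent bounds for batched optimization, where queries within a round cannot adapt. To our knowledge, neither the exponent $q(R)$ nor the resulting round count was known.

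\paragraph{Sources of the techniques.}
High-order differences in stochastic approximation go back to \citet{fabian1967}; see \citet{berahas2026} for Hessian--vector products from independent gradients. \citet{bullins2021} solve Newton systems by averaging local solvers, using a Hessian--vector oracle. Estimating Taylor terms from independent copies is standard in functional estimation \citep{koltchinskii2023}, and our robust initial point uses the selection rule of \citet{nemirovski1983}.

Nested hard instances appear in \citet{duchi2018}. Our passage to randomized algorithms adapts the random rotations, bounded reparametrization, and rarely informative oracles of \citep{carmon2020,arjevani2023,woodworth2021}. The main new lower-bound ingredient is Lemma~\ref{lem:link}, a smooth coupling that transmits dense signals and suppresses sparse ones.

\section{Setting and preliminaries}
\label{sec:setting}

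\subsection{Objective and stochastic-gradient model}

Fix an integer $p\ge2$ and constants $0<\mu<L$ and $Q,B,\sigma>0$. An objective $f\in C^{p+1}(\R^d)$ with minimizer $x^\star$ is admissible if, for all $x$,
\begin{equation}
\label{eq:class}
\mu I\preceq\nabla^2f(x)\preceq LI,\qquad
\|\nabla^lf(x)\|\le Q\quad(3\le l\le p+1),\qquad
\|x^\star\|\le B.
\end{equation}
Vectors carry the Euclidean norm, and derivatives carry the induced multilinear norm. The case $p=2$ describes a Lipschitz Hessian.

A call by client $c$ at $x$ returns $g_c(x;\xi)$, where $\xi$ is drawn independently for every call and
\begin{equation}
\label{eq:oracle}
\E\,g_c(x;\xi)=\nabla f(x),\qquad
\E\|g_c(x;\xi)-\nabla f(x)\|^2\le\sigma^2.
\end{equation}
The noise is \emph{bounded additive} if its law does not depend on $x$ and its norm is at most $\sigma$ almost surely. Our upper bounds allow different oracles for different clients. Our lower bounds use one common oracle.

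\subsection{Federated algorithms}

There are $N$ clients and $R$ rounds. In each round, every client makes $H$ successive calls. A query may depend measurably on a shared random seed, on all responses from earlier rounds, and on the same client's earlier responses in the current round. The output $\widehat x$ may depend on the seed and all responses. Thus $R=1$ describes one-shot aggregation. Algorithms know the constants in Equations~\eqref{eq:class} and~\eqref{eq:oracle}. Computation and message length are unrestricted.

\subsection{Minimax error and constants}

Define
\[
\Risk_d(N,H,R):=\inf_{\text{algorithms}}\ \sup_{f,\,g_1,\dots,g_N}\E\|\widehat x-x^\star\|^2,
\qquad
\Risk(N,H,R):=\sup_d\Risk_d(N,H,R).
\]
By Equation~\eqref{eq:class}, using the objective gap instead changes these quantities only by constant factors. The symbols $c,C$ denote positive constants that may change between occurrences. They and all $O(\cdot)$ constants may depend on $p,R,\mu,L,Q,B,\sigma$, but not on $N,H,d$.

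\section{Main results}
\label{sec:main}

We first treat polynomially many clients and then remove the restriction on $N$. Appendix~\ref{app:upper} proves the upper bounds. Appendix~\ref{app:lower} proves the lower bounds and the corollaries.

\subsection{The optimal error with polynomially many clients}

\begin{theorem}[Optimal client-independent exponent]
\label{thm:main}
Let $R\ge1$ and $q(R)=1+(p-1)\max\{1,R-1\}$.
\begin{enumerate}
\item[(a)] For all $N,H,d\ge1$,
\[
\Risk_d(N,H,R)\le C\left(\frac1{NH}+H^{-q(R)}\right).
\]
The bound is attained by an algorithm in which each client sends at most two vectors per round.
\item[(b)] For every $\alpha,\eta>0$ there are constants $c',C'>0$, which may also depend on $\alpha,\eta$, such that for $N\le H^\alpha$ and $d\ge C'H^{C'}$,
\[
\Risk_d(N,H,R)\ge c'\left(\frac1{NH}+H^{-q(R)-\eta}\right).
\]
\end{enumerate}
\end{theorem}

For a Lipschitz Hessian, the exponents for $R=1,2,3,4,\dots$ are $2,2,3,4,\dots$. For $p=4$, they are $4,4,7,10,\dots$. They do not depend on $\alpha$, so no polynomial increase in the number of clients improves them.

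\subsection{The floor for any number of clients}

\begin{theorem}[Limit of client averaging]
\label{thm:floor}
Let $R\ge1$.
\begin{enumerate}
\item[(a)] For all $N,H\ge1$ and $d\ge C\log(2NH)$,
\[
\Risk_d(N,H,R)\ge c\left(\frac1{NH}+H^{-p^R}\right).
\]
This holds even if the noise is restricted to be bounded additive.
\item[(b)] For every $H$ there is $N_0(H)$ such that $\Risk(N,H,R)\le CH^{-p^R}$ for $N\ge N_0(H)$.
\item[(c)] For all $N,H,d\ge1$, we have $\Risk_d(N,H,R)\le C\bigl((NH)^{-1}+d^CH^{-p^R}\bigr)$.
\end{enumerate}
\end{theorem}

Together, the theorems give two characterizations up to constants:
\[
\lim_{N\to\infty}\Risk(N,H,R)\asymp H^{-p^R},
\qquad
\Risk(N,H,1)\asymp\frac1{NH}+H^{-p}\quad\text{for all }N,H.
\]
Since $p^R>q(R)$ for $R\ge2$, parts (b) and (c) also show that Theorem~\ref{thm:main}(b) needs restrictions on both $N$ and $d$.

\subsection{The exact number of rounds}

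Let $N=\lfloor H^\alpha\rfloor$ with $\alpha>0$. We say that $R$ rounds give linear speed-up if the minimax error is $O(1/(NH))$ as $H\to\infty$.

\begin{corollary}[Round complexity of linear speed-up]
\label{cor:rounds}
For the dimension-free error $\Risk$, the least number of rounds that gives linear speed-up is
\[
\boxed{R^\star(\alpha)=
\begin{cases}
1,&\alpha\le p-1,\\[2pt]
1+\left\lceil\dfrac{\alpha}{p-1}\right\rceil,&\alpha>p-1.
\end{cases}}
\]
If instead $d/\log H\to\infty$ and $d=H^{o(1)}$, then $R$ rounds give linear speed-up for $\Risk_d$ when $p^R>1+\alpha$, and do not when $p^R<1+\alpha$. The latter statements also hold for bounded additive noise.
\end{corollary}

The number of rounds therefore grows linearly in $\alpha$ in high dimension and logarithmically in $\alpha$ in low dimension.

\subsection{The client-independent error is a mean bias}

A lower bound on mean-squared error could reflect variance alone. Here it forces a displacement of the mean.

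\begin{corollary}[Unavoidable mean bias]
\label{cor:bias}
Consider any algorithm with worst-case mean-squared error at most $1$. Let $b$ be the supremum of $\|\E\widehat x-x^\star\|$ over admissible instances. If $d\ge C\log(2NH)$, then $b^2\ge cH^{-p^R}$. For fixed $\alpha,\eta>0$ and suitable $c',C'$, if $N\le H^\alpha$, $H\ge C'$, and $d\ge C'H^{C'}$, then $b^2\ge c'H^{-q(R)-\eta}$.
\end{corollary}

\subsection{An extension to affine objective heterogeneity}

One additional round handles the affine shifts considered by \citet{tang2026}, whatever their size.

\begin{proposition}[Affine shifts]
\label{prop:affine}
Suppose that client $c$ has an unbiased oracle with variance at most $\sigma^2$ for the gradient of $f_c(x)=f(x)+\langle a_c,x\rangle$, where $f$ is admissible and $\sum_ca_c=0$. Then $R+1$ rounds suffice for the bound in Theorem~\ref{thm:main}(a), with a constant independent of the $a_c$.
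\end{proposition}

\section{Why each round removes a fixed order of bias}
\label{sec:mechanism}

This section explains the proofs informally. Write $s\approx H^{-1/2}$ for the accuracy with which one client can measure a gradient.

\subsection{Noisy local solvers can have accurate means}

A high-order difference of gradients at radius $\delta$ estimates a Hessian--vector product. Its relative bias is $\delta^{p-1}$, and its relative noise after $H$ calls is $s/\delta$. A client working alone would balance the two. We take $\delta\approx s$. Each client's Newton step then has noise comparable to its length, but its relative bias is only $s^{p-1}$. Averaging removes the noise.

\subsection{The second round supplies a shared gradient}

This bias is proportional to the length of the solver's input, including the noise in that input. A locally measured gradient has noise of size $s$, which leaves bias $s^p$ even near the optimum. The second round replaces it by a short, shared gradient. From then on, one round suffices per Newton step. Each client estimates both the step and the gradient at the mean of the next iterate, before the server has formed that iterate.

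\subsection{Many clients cannot skip a round}

The lower bound hides the minimizer behind weak links of curvature about $s^{p-1}$, each visible only within distance about $s$. The oracle rarely reveals a coordinate beyond such a link. Among polynomially many clients, however, some will succeed several times in one round.

We therefore separate consecutive weak links by a chain of large blocks. Near the minimizer, the chain transmits a constant fraction of the signal. A client that knows only a few of its coordinates receives almost none of it. No client can both enter and cross a chain in the same round.

\section{Conclusion and future directions}

Client-independent bias is unavoidable for algorithms with finitely many rounds once the dimension is logarithmic in $NH$. Its optimal order is $H^{-q(R)/2}$, up to a subpolynomial factor, for polynomially many clients in high dimension. With unlimited clients it is $H^{-p^R/2}$. The first exponent determines exactly how many rounds linear speed-up requires.

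Several questions remain open.
\begin{itemize}
\item \textbf{Lighter noise.} For $R\ge2$ in high dimension, bounded or additive noise may permit an exponent larger than $q(R)$. By Theorem~\ref{thm:floor}(a), it cannot exceed $p^R$.
\item \textbf{Intermediate regimes.} We do not determine the factor $H^{o(1)}$, or the transition between the two exponents as $N$ and $d$ vary.
\item \textbf{Practical corrections.} Our algorithm uses the regularity constants and has not been tested numerically. An adaptive version would be useful.
\end{itemize}

\appendix

\section{Local estimators and the upper bounds}
\label{app:upper}

We construct derivative estimates and a linear solver, combine them into a one-round estimator, and then treat the later rounds.

\subsection{Notation}

The local procedures use $O(K)$ calls per round. We take $K=\lfloor H/C_0\rfloor$ for a sufficiently large constant $C_0$ and set $s=K^{-1/2}\asymp H^{-1/2}$. If $H<C_0$, the output $0$ already satisfies all the upper bounds. Write $\bar g_J(y)$ for the average of $J$ fresh calls at $y$, and $\Var X=\E\|X-\E X\|^2$.

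We use the following fact twice. If $i_0\ge p$, $0<\theta<p$, and nonnegative numbers satisfy $a_{i+1}\le(1-p/i)a_i+Di^{-1-\theta}$ for $i\ge i_0$, then
\begin{equation}
\label{eq:recursion}
a_i\le\max\{a_{i_0}i_0^\theta,\ D/(p-\theta)\}\,i^{-\theta}.
\end{equation}
This follows by induction from $(i+1)^{-\theta}\ge(1-\theta/i)i^{-\theta}$.

\subsection{Derivative probes and a linear solver}

\begin{lemma}[Derivative probes]
\label{lem:probe}
Let $1\le l\le p-1$, $\delta>0$, $J\ge1$, and $y,v_1,\dots,v_l\in\R^d$. With $O(J)$ nonadaptive calls one can compute $D=D^l_{\delta,J}(y;v_1,\dots,v_l)$ such that
\[
\bigl\|\E D-\nabla^{l+1}f(y)[v_1,\dots,v_l]\bigr\|\le C\delta^{p-l}\prod_i\|v_i\|,
\qquad
\Var D\le\frac{C}{J\delta^{2l}}\prod_i\|v_i\|^2.
\]
In particular, $\E\|D\|^2\le C(1+J^{-1}\delta^{-2l})\prod_i\|v_i\|^2$ for $\delta\le1$.
\end{lemma}

\begin{proof}
Set $D=0$ if some $v_i$ vanishes. Otherwise, choose weights with $\sum_{j=0}^{p-1}w_j\psi(j)=\psi'(0)$ for all polynomials $\psi$ of degree at most $p-1$, and let
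\[
D=\frac{\prod_i\|v_i\|}{\delta^l}\sum_{j\in\{0,\dots,p-1\}^l}
w_{j_1}\cdots w_{j_l}\,
\bar g_J\!\left(y+\delta\sum_{i=1}^lj_i\frac{v_i}{\|v_i\|}\right).
\]
On the Taylor polynomial of $\nabla f$ at $y$ of degree $p-1$, the weighted sum extracts the mixed derivative in $j_1,\dots,j_l$ at zero. This gives exactly $\nabla^{l+1}f(y)[v_1,\dots,v_l]$. The Taylor remainder is $O(\delta^p)$ at every query point, which proves the bias bound. The variance bound follows from independence of the calls.
\end{proof}

\begin{lemma}[A solver with small bias]
\label{lem:solver}
Let $y,b\in\R^d$ and $A=\nabla^2f(y)$. With $O(K)$ calls, a client can compute $S_y(b)$ such that
\[
\|\E S_y(b)-A^{-1}b\|\le Cs^{p-1}\|b\|,\qquad
\E\|S_y(b)\|^2\le C\|b\|^2.
\]
\end{lemma}

\begin{proof}
Let $C_1$ be the constant of Lemma~\ref{lem:probe}. Put $\gamma_i=p/(\mu i)$ and $\delta_i^2=4C_1\gamma_i/\mu$. Fix $i_0\ge p$ so large that $\gamma_i\le1/L$ and $C_1\delta_i^{p-1}\le\mu/2$ for $i\ge i_0$. Starting from $h_{i_0}=0$, iterate
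\[
h_{i+1}=h_i-\gamma_i\bigl(D^1_{\delta_i,1}(y;h_i)-b\bigr),
\]
and return $h_{i_0+K}$.

Given $h_i$, the mean of $h_{i+1}$ has norm at most $(1-\mu\gamma_i/2)\|h_i\|+\gamma_i\|b\|$. Its variance is at most $\mu\gamma_i\|h_i\|^2/4$. Convexity of the square gives
\[
\E\|h_{i+1}\|^2\le(1-\mu\gamma_i/4)\E\|h_i\|^2+2\gamma_i\|b\|^2/\mu.
\]
Hence $\E\|h_i\|^2\le8\|b\|^2/\mu^2$ for all $i$. The mean error $a_i=\|\E h_i-A^{-1}b\|$ therefore satisfies
\[
a_{i+1}\le(1-\mu\gamma_i)a_i+C\gamma_i\delta_i^{p-1}\|b\|.
\]
Apply Equation~\eqref{eq:recursion} with $\theta=(p-1)/2$.
\end{proof}

\subsection{The first round}

\begin{lemma}[One-client estimator]
\label{lem:one}
With $O(K)$ calls, a client can compute $X$ such that
\[
\|\E X-x^\star\|\le Cs^p,\qquad\E\|X-x^\star\|^2\le Cs^2.
\]
\end{lemma}

\begin{proof}
\emph{Initial point.}
Run $K$ steps of SGD from $0$ with the step sizes $\gamma_i$ above. Its mean-squared error obeys $a_{i+1}\le(1-\mu\gamma_i)a_i+\gamma_i^2\sigma^2$, so it ends at $O(s^2)$ by Equation~\eqref{eq:recursion}. Make $2p+1$ independent runs. Let $y$ be an endpoint whose distance to its $p$th nearest other endpoint is smallest.

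Suppose that $p+1$ endpoints lie within distance $a$ of $x^\star$. Then the ball of radius $2a$ about $y$ contains $p+1$ endpoints, and hence one of those. Thus $r:=\|y-x^\star\|\le3a$. Markov's inequality and independence give $\Prob(r>3a)\le C(s/a)^{2p+2}$. Consequently,
\begin{equation}
\label{eq:anchor}
\E\varrho^{2p}\le C,\qquad\varrho:=1+r/s.
\end{equation}

\emph{Expansion of the minimizer.}
Condition on $y$ and put $A=\nabla^2f(y)$. By Equation~\eqref{eq:class} and the inverse function theorem, $(\nabla f)^{-1}$ has bounded derivatives of orders $1$ to $p$. The path $x(\tau)=(\nabla f)^{-1}((1-\tau)\nabla f(y))$ joins $y$ to $x^\star$ and satisfies $\|x^{(j)}(\tau)\|\le Cr^j$ for $1\le j\le p$. With $n_j=x^{(j)}(0)/j!$, we obtain
\begin{equation}
\label{eq:inverse}
\|n_j\|\le Cr^j,\qquad
\Bigl\|y+\sum_{j=1}^{p-1}n_j-x^\star\Bigr\|\le Cr^p.
\end{equation}
Comparing powers of $\tau$ in $\nabla f(x(\tau))=(1-\tau)\nabla f(y)$ gives $n_1=-A^{-1}\nabla f(y)$ and
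\[
n_j=-A^{-1}\sum_{l=2}^j\frac1{l!}\sum_{j_1+\dots+j_l=j}
\nabla^{l+1}f(y)[n_{j_1},\dots,n_{j_l}],\qquad2\le j\le p-1,
\]
where all $j_i\ge1$.

\emph{Estimation of the terms.}
Define $\widehat n_1=-S_y(\bar g_K(y))$ and
\begin{equation}
\label{eq:nhat}
\widehat n_j=-S_y\!\left(\sum_{l=2}^j\frac1{l!}\sum_{j_1+\dots+j_l=j}
D^l_{s,K}(y;\widehat n_{j_1},\dots,\widehat n_{j_l})\right).
\end{equation}
Every occurrence of an earlier estimator is a fresh independent copy. The number of copies depends only on $p$, so the cost is $O(K)$. We claim that, conditionally on $y$,
\begin{equation}
\label{eq:nhat-bounds}
\E\|\widehat n_j\|^2\le Cs^2\varrho^{2j},\qquad
\|\E\widehat n_j-n_j\|\le Cs^p\varrho^j.
\end{equation}
For $j=1$, use $\E\|\bar g_K(y)\|^2\le Cs^2\varrho^2$ and Lemma~\ref{lem:solver}.

For the induction step, Lemma~\ref{lem:probe} and independence show that each probe in Equation~\eqref{eq:nhat} has second moment at most $Cs^{2-2l}s^{2l}\varrho^{2j}$. Its mean is within $Cs^{p-l}s^l\varrho^j$ of $\nabla^{l+1}f(y)[\E\widehat n_{j_1},\dots,\E\widehat n_{j_l}]$. Both $\E\widehat n_{j_i}$ and $n_{j_i}$ have norm at most $Cs\varrho^{j_i}$. Replacing the former by the latter, one argument at a time, costs at most $Cs^p\varrho^j$. Lemma~\ref{lem:solver}, applied conditionally on its input, now proves Equation~\eqref{eq:nhat-bounds}.

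Return $X=y+\sum_{j=1}^{p-1}\widehat n_j$. Equations~\eqref{eq:anchor}, \eqref{eq:inverse}, and~\eqref{eq:nhat-bounds} give both claims.
\end{proof}

\subsection{Later rounds and the proof of Theorem~\ref{thm:main}(a)}

Put $\beta_t=s^{q(t)}$. For $t\ge2$ we have $\beta_t\le s^p$ and $\beta_{t+1}=s^{p-1}\beta_t$. Since $p\ge2$,
\begin{equation}
\label{eq:scales}
\beta_t^2\le\beta_{t+1},\qquad
\beta_t^p\le s^{p(p-1)}\beta_t\le\beta_{t+2}.
\end{equation}
For a nonnegative random variable $Z$, write $Z\lhd\beta$ if $Z\le C\beta+\nu$ for some $\nu\ge0$ with $\E\nu^2\le Cs^2/N$.

In round $1$, the server averages the independent estimators of Lemma~\ref{lem:one}. The result satisfies $\|x_1-x^\star\|\lhd\beta_1$. In round $2$, it sets $x_2=x_1$ and lets $G_2$ be the average of $NK$ calls at this point. Thus the following invariant holds for $t=2$:
\begin{equation}
\label{eq:invariant}
\|x_t-x^\star\|\lhd\beta_t,\qquad
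\|G_t-\nabla f(x_t)\|\lhd\beta_{t+1}.
\end{equation}
We show that one round advances it from $t$ to $t+1$.

\emph{The round.}
Let $C_t$ be the constant in $\|x_t-x^\star\|\le C_t\beta_t+\nu$. The server broadcasts $x_t$ and the projection $b$ of $G_t$ onto the ball of radius $LC_t\beta_t$ about $0$. The true gradient is within $L\nu$ of that ball. Hence
\begin{equation}
\label{eq:clip}
\|b\|\le C\beta_t,\qquad\|b-\nabla f(x_t)\|\lhd\beta_{t+1}.
\end{equation}
Client $c$ computes independent copies $h_c^1,\dots,h_c^{p-1}$ of $-S_{x_t}(b)$. It sends $h_c^1$ and
\[
\Gamma_c=\bar g_K(x_t)+\sum_{l=1}^{p-1}\frac1{l!}D^l_{\beta_t,K}(x_t;h_c^1,\dots,h_c^l).
\]
The server sets $x_{t+1}=x_t+N^{-1}\sum_ch_c^1$ and $G_{t+1}=N^{-1}\sum_c\Gamma_c$.

\emph{The new iterate.}
Condition on the first $t$ rounds. Put $A=\nabla^2f(x_t)$, $m_c=\E h_c^1$, and $m=N^{-1}\sum_cm_c$. Lemma~\ref{lem:solver} gives
\begin{equation}
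\label{eq:step}
\|m_c+A^{-1}b\|\le C\beta_{t+1},\qquad
\E\|h_c^1\|^2\le C\beta_t^2,\qquad
\E\|x_{t+1}-x_t-m\|^2\le Cs^2/N.
\end{equation}
Taylor's theorem yields $\nabla f(x_t+m)=\nabla f(x_t)-b+O(\beta_{t+1}+\beta_t^2)$. Strong convexity and Equations~\eqref{eq:scales}--\eqref{eq:step} give $\|x_{t+1}-x^\star\|\lhd\beta_{t+1}$.

\emph{The new gradient.}
Under the same conditioning, independence of the copies, Lemma~\ref{lem:probe}, and Taylor's theorem give
\[
\E\Gamma_c=\nabla f(x_t+m_c)+O(\beta_t^p),\qquad
\Var\Gamma_c\le Cs^2+C\sum_{l=1}^{p-1}(1+s^2\beta_t^{-2l})\beta_t^{2l}\le Cs^2.
\]
The vectors $m_c-m$ have norm $O(\beta_{t+1})$ and sum to zero. Thus
\[
\frac1N\sum_c\nabla f(x_t+m_c)=\nabla f(x_t+m)+O(\beta_{t+1}^2).
\]
Both remainders are $O(\beta_{t+2})$ by Equation~\eqref{eq:scales}. Independence across clients and the last bound in Equation~\eqref{eq:step} imply $\|G_{t+1}-\nabla f(x_{t+1})\|\lhd\beta_{t+2}$.

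This proves the invariant. For every $R\ge1$ we conclude that $\E\|x_R-x^\star\|^2\le C(\beta_R^2+s^2/N)$.\qed

\subsection{Proof of Theorem~\ref{thm:floor}(b) and (c)}

Both algorithms use the first round above.

\emph{Part (b).}
After every round, project the server iterate onto the ball of radius $B$. This does not increase its error $r_t=\|x_t-x^\star\|$, and it ensures $r_t\le2B$. In round $t+1$, each client estimates $n_1,\dots,n_{p-1}$ at the common point $y=x_t$. These vectors have norm at most $C$.

We make two changes to the estimators $\widehat n_j$. First, replace $S_y(b)$ by $K$ steps of
\[
h_{i+1}=h_i-L^{-1}\bigl(D^1_{\delta_i,1}(y;h_i)-b\bigr),\qquad h_0=0.
\]
Second, choose the radii of all probes in their order of evaluation. The inputs of a probe have second moments bounded in terms of $K$ and the earlier radii, uniformly over $d$, $y$, and the instance. Since $l<p$, Lemma~\ref{lem:probe} lets us choose a deterministic radius for which the expected bias of that probe is at most $\eps:=s^{p^R}$. Its output again has a uniformly bounded second moment.

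Taking expectations in the new recursion gives
\[
\|\E h_K-A^{-1}\E b\|\le\mu^{-1}(1-\mu/L)^K\|\E b\|+\eps/\mu,
\]
and $(1-\mu/L)^K\le C\eps$. Independence and multilinearity then give $\|\E\widehat n_j-n_j\|\le C\eps$ by induction on $j$. The variances are bounded by a number depending only on $H$ and the fixed constants.

The server averages the vectors $y+\sum_j\widehat n_j$. For $N\ge N_0(H)$, Equation~\eqref{eq:inverse} yields
\[
r_1\le Cs^p+\nu_1,\qquad r_{t+1}\le Cr_t^p+\nu_{t+1},\qquad\E\nu_t^2\le C\eps^2,
\]
with $\nu_t\ge0$. For $a,\nu\ge0$ we have $\min\{2B,a+\nu\}^p\le C(a^p+\nu)$. Induction gives $r_R\le C(s^{p^R}+\sum_t\nu_t)$, which proves part (b).

\emph{Part (c).}
If $NH\le Cd^{p-1}$, the output $0$ suffices once the exponent of $d$ in the claim is large enough. Otherwise, suppose that $\|x_t-x^\star\|\le\beta+\nu$, where $\beta$ is known and $\E\nu^2\le C/(NH)$.

Use a fixed fraction of the next round's calls to estimate $\nabla f(x_t)$. Use the others to evaluate $D^l_{\delta,J}$ at $x_t$ on all $l$-tuples of coordinate vectors, for $1\le l\le p-1$. Take $\delta=d^p\beta$ and $J\asymp NH/d^{p-1}$. These calls are nonadaptive, so they can be divided among the clients.

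Bounding the operator norm by the Frobenius norm, the error in $\nabla^{l+1}f(x_t)$ is at most $Cd^{l/2}\delta^{p-l}$ plus a random term with second moment at most $Cd^l/(J\delta^{2l})$. The estimated Taylor polynomial $\widehat F$ therefore satisfies
\[
\sup_{\|h\|\le\beta}\|\widehat F(h)-\nabla f(x_t+h)\|\lhd d^{p^2}\beta^p.
\]
Let $h$ minimize $\|\widehat F\|$ on this ball and set $x_{t+1}=x_t+h$. Since $\min_{\|h'\|\le\beta}\|\nabla f(x_t+h')\|\le L\nu$, strong convexity gives $\|x_{t+1}-x^\star\|\lhd d^{p^2}\beta^p$. Iterating from $\beta=Cs^p$ proves part (c).\qed

\subsection{Proof of Proposition~\ref{prop:affine}}

In a preliminary round, average all $NH$ calls at $0$ and project the result onto the ball of radius $LB$. This ball contains $\nabla f(0)$, so the resulting vector $G$ satisfies $\E\|G-\nabla f(0)\|^2\le\sigma^2/(NH)$.

Given $G$, the expression $g_c(x;\xi)-g_c(0;\xi')+G$ is an unbiased oracle with variance at most $2\sigma^2$ for
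\[
\widetilde f(x)=f(x)+\langle G-\nabla f(0),x\rangle.
\]
This objective is admissible with $B$ replaced by $LB/\mu$. Its minimizer is within $\|G-\nabla f(0)\|/\mu$ of $x^\star$. Apply Theorem~\ref{thm:main}(a) to $\widetilde f$ with $\lfloor H/2\rfloor$ calls per round. For $H=1$, output $0$.\qed

\section{Hard instances and the lower bounds}
\label{app:lower}

\subsection{Cutoffs and the statistical term}

Put $\lambda=(\mu+L)/2$. Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Define $\rho_r(\tau)=\tau\chi(\tau/r)$. Then
\begin{equation}
\label{eq:rho}
\rho_r(\tau)=\tau\quad(|\tau|\le r),\qquad|\rho_r|\le2r,\qquad|\rho_r^{(l)}|\le Cr^{1-l}\quad(l\le p+1).
\end{equation}

The term $c/(NH)$ follows from the usual two-point argument. Fix a unit vector $v$ and let $f(x)=\frac\mu2\|x-\theta v\|^2$. Add noise along $v$ with density $\sigma^{-1}\cos^2(\pi\tau/(2\sigma))$ on $[-\sigma,\sigma]$. Whatever the queries, the responses are equivalent to $NHR$ independent observations from a location family. The square root of the density is Lipschitz and compactly supported. Hence the squared Hellinger distance between the transcripts for $\theta$ and $-\theta$ is $O(NHR\theta^2)$. For $\theta=c(NHR)^{-1/2}$, their total variation distance is at most $1/2$. One of the two instances then has mean-squared error at least $\theta^2/4$.

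It remains to prove the client-independent terms.

\subsection{Proof of Theorem~\ref{thm:floor}(a)}

\emph{The objective.}
Let $\eps\le1/8$ be a small constant. Set $r_0=\eps H^{-1/2}$ and $r_{i+1}=\eps r_i^p$, so that $r_R^2\asymp H^{-p^R}$. Draw $v_0,\dots,v_R$ independently and uniformly from the unit sphere. Define
\[
y_i=\sum_{j=0}^ir_jv_j,\qquad
\omega_i(x)=\chi\!\left(\frac{8\|x-y_i\|^2}{r_i^2}\right),\qquad
\mathcal B_i=\{x:\|x-y_i\|\le r_i/2\},
\]
with $y_{-1}=0$ and $\omega_{-1}=1$. For $-1\le j\le R$, let
\[
F_j(x)=\frac\lambda2\|x\|^2-\lambda\sum_{i=0}^jr_i\,\omega_{i-1}(x)\langle v_i,x-y_{i-1}\rangle,
\qquad f=F_R.
\]
The summand $i=0$ is linear. For $i\ge1$ and $1\le l\le p+1$, rescaling bounds the $l$th derivative of summand $i$ by $Cr_ir_{i-1}^{1-l}\le C\eps$. Also $\|y_R-y_i\|\le2\eps r_i$, so every $\omega_i$ equals $1$ near $y_R$. For small $\eps$, the function $f$ is therefore admissible and has minimizer $y_R$. The balls $\mathcal B_i$ are nested, and
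\begin{equation}
\label{eq:nested}
\nabla f=\nabla F_j\ \text{ outside }\mathcal B_j,\qquad
\|\nabla F_j-\nabla F_{j-1}\|\le C\eps H^{-1/2}\ \text{ everywhere}.
\end{equation}

\emph{A simulated run.}
First take additive noise $Z\sim\mathcal N(0,\sigma^2I/(4d))$. Simulate the algorithm by answering each query in round $j+1$ with $\nabla F_j+Z$. The first $j$ simulated rounds do not involve $v_j$. Condition on those rounds, the seed, and $v_0,\dots,v_{j-1}$.

Fix a client in round $j+1$. Let $\Prob_v$ be the law of its responses when $v_j=v$. Let $\Prob_0$ be their law if $\nabla F_{j-1}$ is used instead. A Gaussian mean shift $\Delta$ has a likelihood ratio with second moment $\exp(4d\|\Delta\|^2/\sigma^2)$. Successive conditioning over the $H$ calls and Equation~\eqref{eq:nested} give
\[
\E_0\bigl[(d\Prob_v/d\Prob_0)^2\bigr]\le e^{C\eps^2d}\le e^{d/4}
\]
for small $\eps$.

If $x\in\mathcal B_j$, then $v_j$ has inner product at least $\sqrt3/2$ with the unit vector along $x-y_{j-1}$. A spherical cap $\{v:\langle v,e\rangle\ge a\}$ with $\|e\|=1$ and $0\le a<1$ has measure at most $e^{-da^2/2}$ \citep[Lemma~2.2]{ball1997}. Under $\Prob_0$, the queries are independent of $v_j$. Thus the client enters $\mathcal B_j$ with probability at most $He^{-3d/8}$. By Cauchy--Schwarz, jointly over $v_j$ and the responses, it enters $\mathcal B_j$ in the simulated run with probability at most $\sqrt He^{-d/16}$.

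\emph{Completion.}
If no such entry occurs, the real and simulated runs coincide by Equation~\eqref{eq:nested}. The simulated output is independent of $v_R$, so it lies in $\mathcal B_R$ with probability at most $e^{-3d/8}$. Finally, replace the real noise by $Z\mathbf 1\{\|Z\|\le\sigma\}$. This noise is centered, bounded, and additive. It differs from $Z$ with probability $\Prob(\chi^2_d>4d)\le e^{-d/2}$.

Hence $\|\widehat x-x^\star\|>r_R/2$ except with probability at most
\[
NR\sqrt He^{-d/16}+e^{-3d/8}+NHRe^{-d/2}.
\]
This is at most $1/2$ for $d\ge C\log(2NH)$. Some choice of $v_0,\dots,v_R$ therefore gives mean-squared error at least $r_R^2/8$.\qed

\subsection{From coordinate supports to randomized algorithms}

Consider a federated algorithm that queries an oracle $G$ on the unit ball of $\R^n$. A coordinate is \emph{known} to a client if it is nonzero in some response available to that client. The algorithm is \emph{support-respecting} if every query is supported on coordinates known to its client.

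\begin{lemma}[Random embedding]
\label{lem:embed}
There is a constant $\eps_0>0$ with the following property. Let $P:\R^n\to\R$ be smooth. Suppose that, on the unit ball, $\|\nabla^lP\|\le\eps_0$ for $1\le l\le p+1$, and $G$ is an unbiased oracle for $\nabla P$ with variance at most $\eps_0^2$. Let $z^\star$ in that ball satisfy $\lambda z^\star+\nabla P(z^\star)=0$.

Let $\mathcal I$ be a set of coordinates with $z^\star_{\mathcal I}\ne0$. Suppose that, for every support-respecting algorithm, all responses vanish on $\mathcal I$ with probability at least $3/4$. Then
\[
\Risk_d(N,H,R)\ge\tfrac18\|z^\star_{\mathcal I}\|^2
\quad\text{for}\quad
d\ge C\bigl(n^2(NH)^3+n\|z^\star_{\mathcal I}\|^{-2}\bigr).
\]
\end{lemma}

\begin{proof}
\emph{The instance.}
Let $U\in\R^{d\times n}$ have uniformly random orthonormal columns. Put $\phi(x)=\chi(4\|x\|^2)x$ and
\[
f(x)=\frac\lambda2\|x\|^2+P(U^\top\phi(x)).
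\]
The map $\phi$ takes values in the unit ball and is the identity for $\|x\|\le1/2$. Its derivatives up to order $p+1$ are bounded independently of $d$. Since $\|z^\star\|\le\eps_0/\lambda$, the function $f$ is admissible with $x^\star=Uz^\star$ when $\eps_0$ is small.

Set $\vartheta=1/(16NHR)$ and $\tau=\vartheta/\sqrt n$. For $z=U^\top\phi(x)$, obtain $\widetilde z$ by setting all coordinates of magnitude at most $\tau$ to zero. With an independent $\zeta\sim\mathrm{Bernoulli}(\vartheta)$, define
\[
g(x)=\lambda x+D\phi(x)^\top U\left[G(\widetilde z)+\frac\zeta\vartheta\bigl(\nabla P(z)-\nabla P(\widetilde z)\bigr)\right].
\]
This oracle is unbiased. The second term in brackets has norm at most $\eps_0\sqrt n\,\tau/\vartheta=\eps_0$. Hence the variance is at most $C\eps_0^2\le\sigma^2$.

\emph{A simulated run.}
Fix any algorithm for $f$. By projecting its output, we may assume $\|\widehat x\|\le B$. Simulate it with two changes. Set every $\zeta$ to zero. Before thresholding, also set to zero the coordinates of $z$ outside $S$, the union of the supports of the values of $G$ in the responses available to that client. Given $U$ and the seed, the resulting queries to $G$ are support-respecting.

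Fix the seed and the oracle variables, and consider one simulated query $x$ with its set $S$. The computation of $x$, including all responses on which it depends, uses only columns of $U$ indexed by $S$. Thus, for each fixed $S_0$, the event $\{S=S_0\}$ and the value of $x$ on this event are determined by the columns in $S_0$. Given those columns, each other column $U_j$ is uniform on the unit sphere of their orthogonal complement. It follows that
\[
\E\sum_{j\notin S}\langle U_j,\phi(x)\rangle^2\le\frac n{d-n}.
\]
The same argument applies to $\widehat x/B$ in place of $\phi(x)$, with $S$ formed from all responses.

By Markov's inequality and the assumed dimension, the following holds with probability at least $15/16$. Every query satisfies $|\langle U_j,\phi(x)\rangle|\le\tau$ for $j\notin S$, and the output satisfies $\sum_{j\notin S}\langle U_j,\widehat x\rangle^2\le\|z^\star_{\mathcal I}\|^2/4$. All $\zeta$ vanish with probability at least $15/16$. On these two events, the real and simulated runs coincide.

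With probability at least $3/4$, the final simulated set $S$ is disjoint from $\mathcal I$. On all three events, $\|\widehat x-Uz^\star\|\ge\|z^\star_{\mathcal I}\|/2$. Their intersection has probability greater than $1/2$. Averaging over $U$ proves the lemma.
\end{proof}

\subsection{A coupling that suppresses sparse signals}

For an integer $M\ge1$ and $a\in\R^M$, write
\begin{equation}
\label{eq:u}
u=M^{-1/(2(p-1))},\qquad T(a)=M^{-1/2}\sum_{j=1}^Ma_j.
\end{equation}
Thus $M^{-1/2}=u^{p-1}$, and $T$ is a linear form of norm one.

\begin{lemma}[Strong link]
\label{lem:link}
For every integer $k\ge1$ there is a smooth function $\Lambda:\R^M\times\R^M\to\R$, symmetric in its two arguments, with the following properties.
\begin{enumerate}
\item[(i)] $\|\nabla^l\Lambda(a,b)\|\le C_k$ for $1\le l\le p+1$ and $\|a\|,\|b\|\le1$, where $C_k$ does not depend on $M$.
\item[(ii)] $\Lambda(a,b)=T(a)T(b)$ if $\|a\|_\infty,\|b\|_\infty<u$.
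\item[(iii)] Suppose that $a$ and $b$ each have norm at most $1$ and at most $k$ nonzero coordinates. If $b_j=0$, then
\[
\frac{\partial\Lambda}{\partial b_j}(a,b)=\frac1M\sum_{i=1}^M\rho_u(a_i).
\]
This derivative has magnitude at most $2ku/M$ and vanishes if $a=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We subtract the contribution of large coordinates one scale at a time, and only when there are few of them. Let $r$ range over the numbers $u,2u,4u,\dots$ that are at most $1$. Define
\[
n_r(a)=\sum_j\bigl(1-\chi(2a_j/r)\bigr),\qquad
\psi_r(a)=\sum_j\bigl(\rho_{2r}(a_j)-\rho_r(a_j)\bigr),
\]
and
\begin{align*}
\Theta(a,\tau)&=M^{-1/2}\sum_r\chi\bigl(n_r(a)/k\bigr)\,\psi_r(a)\,\rho_{\sqrt k\,r}(\tau),\\
\Lambda(a,b)&=T(a)T(b)-\Theta(a,T(b))-\Theta(b,T(a)).
\end{align*}

\emph{Property (i).}
The summand at scale $r$ vanishes where $n_r(a)>2k$, so assume $n_r(a)\le2k$. Each coordinate with $|a_j|\ge r$ contributes $1$ to $n_r(a)$. There are therefore at most $2k$ such coordinates, and only they contribute to $\psi_r$ and its gradient. Hence $|\psi_r|\le C_kr$ and $\|\nabla\psi_r\|\le C_k$.

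The function $1-\chi$ is nonnegative and has a bounded second derivative. Taylor's theorem gives $(\chi')^2\le2\|\chi''\|_\infty(1-\chi)$. Thus $\|\nabla n_r\|^2\le Cn_r/r^2\le C_k/r^2$.

For $l\ge2$, Cauchy--Schwarz bounds the norm of the $l$th derivative of a separable function $\sum_j\varphi(a_j)$ by $\|\varphi^{(l)}\|_\infty$. Combining these bounds with the chain rule gives
\[
\|\nabla^l[\chi(n_r/k)]\|\le C_kr^{-l},\qquad
\|\nabla^l\psi_r\|\le C_kr^{1-l},\qquad0\le l\le p+1.
\]
By the product rule and Equation~\eqref{eq:rho},
\[
\|\nabla^l\Theta\|\le C_kM^{-1/2}\sum_rr^{2-l}\le C_ku^{p-1}\sum_rr^{1-p}\le2C_k.
\]
The last sum is geometric because $p\ge2$. This proves (i).

\emph{Property (ii).}
Every $\psi_r(a)$ vanishes if $\|a\|_\infty<u$, and likewise for $b$.

\emph{Property (iii).}
Here $n_r(a)\le k$ and $|T(b)|\le\sqrt{k/M}\le\sqrt k\,u$. Thus $\chi(n_r(a)/k)=1$ and $\rho'_{\sqrt k\,r}(T(b))=1$ at every scale. The largest scale satisfies $2r>1\ge|a_i|$, so the sum over $r$ telescopes:
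\[
\partial_\tau\Theta(a,T(b))=M^{-1/2}\sum_i\bigl(a_i-\rho_u(a_i)\bigr).
\]
The term $\Theta(b,T(a))$ does not depend on $b_j$ for $|b_j|<u/2$. Therefore $\partial_{b_j}\Lambda=M^{-1/2}\{T(a)-\partial_\tau\Theta(a,T(b))\}$, which is the stated formula.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

The case $R=1$ follows from Theorem~\ref{thm:floor}(a). Let $R\ge2$. We prove the bound $cH^{-(1+\eta)q(R)}$, which suffices because $\eta>0$ is arbitrary. Constants in this subsection may depend on $\alpha,\eta$. We may assume that $H$ is large, since the statistical term covers bounded $H$ when $N\le H^\alpha$.

\emph{The objective.}
Set
\[
k=\lceil\alpha/\eta\rceil,\qquad I=(R-1)(k+1),\qquad M=\lceil H^{(1+\eta)(p-1)}\rceil.
\]
With $u$ as in Equation~\eqref{eq:u}, we have $\frac12H^{-1-\eta}\le u^2\le H^{-1-\eta}$. Let $\eps\le1/4$ be a small constant and put $r_0=\eps H^{-1/2}$. Once $\eps$ is fixed, take $H$ so large that $u\le r_0/4$.

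Write $z=(z^0,z^1,\dots,z^I)$, with $z^0\in\R^{4H}$ and $z^i\in\R^M$ for $i\ge1$. Let $e_i$ be the unit vector that is constant and positive on block $i$ and zero elsewhere. Divide blocks $1,\dots,I$ into consecutive groups of $k+1$ blocks, and number the groups $2,\dots,R$. For $1\le i<I$, define
\[
\Lambda_i(a,b)=
\begin{cases}
\Lambda(a,b),&\text{if blocks $i$ and $i+1$ are in the same group},\\
u^{p-1}\rho_u(T(a))\rho_u(T(b)),&\text{otherwise}.
\end{cases}
\]
We call the second kind a weak link. With $\omega(z)=\chi(8\|z-r_0e_0\|^2/r_0^2)$, let
\begin{equation}
\label{eq:P}
P(z)=-\lambda r_0\langle e_0,z\rangle
-\lambda\eps\left[u^p\omega(z)T(z^1)+\sum_{i=1}^{I-1}\Lambda_i(z^i,z^{i+1})\right].
\end{equation}
For $1\le l\le p+1$, the $l$th derivative of the first term in brackets has norm at most $Cu^pr_0^{1-l}\le C$. That of a weak link has norm at most $Cu^{p+1-l}\le C$. Together with Lemma~\ref{lem:link}(i), this gives $\|\nabla^lP\|\le C\eps$ on the unit ball, with $C$ independent of $\eps$.

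\emph{The minimizer.}
Let $W$ be the adjacency matrix of the path $1,\dots,I$, with weight $1$ within a group and $u^{p-1}$ between groups. Then $\|W\|\le2$. Set
\[
\theta=\eps u^p\sum_{j\ge0}(\eps W)^j(1,0,\dots,0)^\top,\qquad
z^\star=r_0e_0+\sum_{i=1}^I\theta_ie_i.
\]
We have $\|\theta\|\le u^p/2\le u/2\le r_0/8$. Near $z^\star$, therefore, $\omega=1$ and $\Lambda_i=W_{i,i+1}T(z^i)T(z^{i+1})$. The identity $\theta=\eps u^p(1,0,\dots,0)^\top+\eps W\theta$ gives $\lambda z^\star+\nabla P(z^\star)=0$.

All terms in the series have nonnegative entries, and the path has $R-2$ weak links. Keeping only $j=I-1$ yields
\begin{equation}
\label{eq:last}
\theta_I\ge\eps^Iu^{p+(p-1)(R-2)}=\eps^Iu^{q(R)}.
\end{equation}

\emph{The oracle.}
Put $C_2=\lambda(4k+4\|\rho_1'\|_\infty+1)$. Call a coordinate $j$ in blocks $1,\dots,I$ \emph{faint} at $z$ if
\[
z_j=0\quad\text{and}\quad|\partial_jP(z)|\le C_2\eps u/M.
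\]
The oracle $G$ makes two independent changes to $\nabla P(z)$.

First, in the gradient $-\lambda r_0e_0$ of the linear term, it replaces $e_0$ by $2\sqrt H$ times a uniformly random coordinate vector of block $0$. Second, it tosses an independent coin with success probability $u^2/M$ for each of the other $IM$ coordinates. A faint coordinate is multiplied by $M/u^2$ on success and is set to zero otherwise. Coordinates that are not faint are unaffected by their coins.

The oracle is unbiased, and
\[
\Var G(z)\le4\lambda^2\eps^2+IM\left(\frac{C_2\eps u}M\right)^2\frac M{u^2}\le C\eps^2.
\]
Fix $\eps$ so that the derivative and variance conditions of Lemma~\ref{lem:embed} hold.

\emph{Few successes per client.}
The number of successful coins of one client in one round is binomial, with mean $IHu^2\le IH^{-\eta}$. The probability that it exceeds $k$ for some client and round is at most
\[
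NR(IH^{-\eta})^{k+1}\le RI^{k+1}H^{-\eta}\le\tfrac14
\]
for large $H$. Assume that this does not happen, and consider any support-respecting algorithm.

\emph{Round $1$.}
Suppose that a query is supported on at most $H$ coordinates, all in block $0$. Then $\|z-r_0e_0\|^2\ge3r_0^2/4$, so $\omega$ vanishes near $z$. All links have zero gradient there. The response thus has a single nonzero coordinate, which lies in block $0$. By induction over each client's calls, this describes every query in round $1$.

\emph{Round $t\ge2$.}
Assume that no coordinate in groups $t,\dots,R$ is known when the round begins. We claim that each client satisfies the following invariant. After $h$ successes in this round, it knows at most $h$ coordinates of group $t$, all in the first $h$ blocks of that group, and no coordinate of a later group.

Suppose that this holds before a query $z$. Since $h\le k$, each block of group $t$ has at most $k$ nonzero coordinates. The last block of the group and all later blocks are zero. Hence every partial derivative in a later group vanishes, as does the gradient of the weak link leaving group $t$, if there is one.

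Consider an unknown coordinate $j$ of group $t$. Then $z_j=0$, and so $\partial_j\omega(z)=0$. By Lemma~\ref{lem:link}(iii), each of the at most two adjacent strong links contributes at most $2ku/M$ to the $j$th partial derivative of the bracket in Equation~\eqref{eq:P}. In the first block of the group there is one more contribution. It is at most $u^pM^{-1/2}=u/M$ if $t=2$, and at most $2\|\rho_1'\|_\infty u/M$ from the incoming weak link if $t>2$. Thus $j$ is faint and can be revealed only by its own successful coin.

Moreover, Lemma~\ref{lem:link}(iii) shows that $\partial_jP(z)=0$ unless the block of $j$ is first in the group or is adjacent to a nonzero block. Each newly known coordinate therefore costs one success and lies in the first $h+1$ blocks. This proves the invariant. In particular, no coordinate of a later group is known when round $t$ ends, which continues the induction over rounds.

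\emph{Completion.}
The invariant for $t=R$ shows that block $I$ is never revealed. Apply Lemma~\ref{lem:embed} with $\mathcal I$ equal to this block. Equation~\eqref{eq:last} gives
\[
\Risk_d(N,H,R)\ge\theta_I^2/8\ge cH^{-(1+\eta)q(R)}.
\]
The required dimension is polynomial in $H$, because $n=4H+IM$, $N$, and $\theta_I^{-1}$ are all polynomially bounded.\qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:rounds}]
If $1+\alpha\le q(R)$, Theorem~\ref{thm:main}(a) gives linear speed-up. If $1+\alpha>q(R)$, part (b) with $\eta<1+\alpha-q(R)$ rules it out. The least $R$ with $\alpha\le(p-1)\max\{1,R-1\}$ is $R^\star(\alpha)$. The low-dimensional statements follow in the same way from Theorem~\ref{thm:floor}(a) and (c), since $d^C=H^{o(1)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bias}]
Run $J$ independent copies of the algorithm in parallel and average their outputs. This uses $NJ$ clients and $R$ rounds. On instances with a common oracle, which include all our hard instances, its mean-squared error is at most $b^2+1/J$.

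For the first claim, apply Theorem~\ref{thm:floor}(a) with $J=\lceil2H^{p^R}/c\rceil$, noting that $\log(2NJH)\le C\log(2NH)$. For the second, take $J=\lceil H^{q(R)+\eta+1}\rceil$ and apply Theorem~\ref{thm:main}(b) with $\alpha$ replaced by $\alpha+q(R)+\eta+2$. For large $H$, the term $1/J$ is at most half of the resulting lower bound.
\end{proof}

\end{document}
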